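# A Smoothing-Type Algorithm with Iterates of Finite Length for Solvable Monotone Weighted Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a solvable weighted complementarity problem with a continuously differentiable monotone function, Jiang and Huang gave a smoothing-type algorithm whose iterates are bounded and accumulate only at solutions. Under the same assumptions, we give a modified algorithm whose iterates have finite length and converge to a solution. Each iteration still uses one linear system and one line search. The path through all evaluation points has length at most $C(D+\rho)$, where $D$ is the initial distance to the solution set, $\rho>0$ is a free parameter, and $C$ depends only on the dimension $n$ and the line search parameters. The basic version has $C=(2n)^{O(n)}$. A version with additional convex-geometric computations has $C=O(\sqrt{n\log 2n})$, and no deterministic method using local information can achieve $C=o(\sqrt n)$. The upper bounds also hold over symmetric cones.

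**Keywords:** Weighted complementarity problem, smoothing-type algorithm, global convergence, finite length.

## 1. Introduction

Let $w\in\mathbb R^n_+$, and let $f:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. The **weighted complementarity problem** asks for $(x,y)\in\mathbb R^{2n}$ satisfying
$$
x\ge0,\quad y\ge0,\quad y=f(x),\quad x_iy_i=w_i\quad(i=1,\dots,n). \tag{1}
$$
The case $w=0$ is the nonlinear complementarity problem (NCP). The problem is monotone if $\langle u-v,f(u)-f(v)\rangle\ge0$ for all $u,v$.

Potra [1] introduced weighted problems as a model for market equilibria and solved the monotone linear case by interior-point methods. Zhang [2] developed a smoothing Newton method for the linear case, and Chi, Gowda and Tao [3] studied existence over Euclidean Jordan algebras.

Smoothing-type algorithms apply Newton's method to smooth approximations of the problem. Huang [4] proved global convergence of such an algorithm for the monotone NCP assuming only solvability. Jiang and Huang [5, Theorem 1] extended this to (1): the iterates are bounded, and their accumulation points are solutions. Tang and Zhang [6] obtained convergence of the whole sequence, with a superlinear rate, under additional assumptions. For symmetric cone programming, Dai et al. [7] recently proved a polynomial iteration bound. For solvable monotone problems, convergence of the whole sequence or trajectory is also known for proximal methods [8–10], a regularized homotopy [11] and a restarted anchored extragradient method [12].

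A stronger property than convergence is *finite length*, that is, $\sum_k\|z^{k+1}-z^k\|<\infty$. It is known for descent methods under the Kurdyka–Łojasiewicz inequality [13], and for gradient curves and proximal sequences of convex functions [14,15]. These arguments use an objective function, which a general monotone problem lacks. Nor does finite length follow from regularization: the Tikhonov path of a smooth convex function of two variables can have infinite length [16].

In this paper we modify the algorithm of [5] and prove, under exactly the assumptions of [5, Theorem 1], that
$$
\sum_{k=0}^\infty\|z^{k+1}-z^k\|\le C\,\big(\operatorname{dist}(z^0,S)+\rho\big). \tag{2}
$$
Here $z^k=(x^k,y^k)$, $S$ is the solution set, and $\rho>0$ is a parameter that may be chosen arbitrarily small. The constant $C$ is independent of $f$ and $w$, and the bound remains true when rejected line search points are counted. No Lipschitz condition on $f'$, error bound, strict complementarity or boundedness of $S$ is needed. To our knowledge, finite length under these assumptions has not been established before for any Newton-type method, even when $w=0$.

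The algorithm combines standard ingredients, namely smoothing and proximal regularization. The main new step is to show that, for every monotone operator with a zero in finite dimensions, proximal sequences with geometrically decreasing regularization parameters have finite length. This gives $C=(2n)^{O(n)}$. Choosing the proximal centers by the convex body chasing method of Bubeck et al. [17] reduces the constant to $O(\sqrt{n\log 2n})$. For the path through all evaluation points, this is optimal among deterministic local methods up to a factor $O(\sqrt{\log 2n})$.

Section 2 presents the reformulation and the algorithm. Section 3 proves (2) and extends it to symmetric cones. Section 4 contains the lower bound examples, and Section 5 concludes.

We write $N=2n$ and $z=(x,y)\in\mathbb R^N$. Norms are Euclidean, $D=\operatorname{dist}(z^0,S)$, and a convex body is a compact convex set with nonempty interior.

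## 2. A smoothing-type algorithm

For $c,\mu\ge0$, consider the weighted Chen–Harker–Kanzow–Smale function
$$
\phi_c(\mu,a,b)=\tfrac12\Big(a+b-\sqrt{(a-b)^2+4c+4\mu^2}\Big).
$$
Let $\Phi_\mu(z)\in\mathbb R^n$ have components $\phi_{w_i}(\mu,x_i,y_i)$, and define
$$
H_\mu(z)=\begin{pmatrix}f(x)-y+\Phi_\mu(z)\\ \Phi_\mu(z)\end{pmatrix},\qquad H=H_0 .
$$
Adding $\Phi_\mu$ to the first block leaves the zeros unchanged and makes the map monotone. This is the device of the augmented Lagrangian [18].

**Lemma 1** *Let $f$ be continuously differentiable and monotone.*

(a) *$H(z)=0$ if and only if $z\in S$.*

(b) *$\|H_\mu(z)-H(z)\|\le\sqrt N\mu$ for all $z$, and $H_\mu$ is continuously differentiable when $\mu>0$.*

(c) *$H_\mu$ is monotone for every $\mu\ge0$.*

**Proof.** The equation $\phi_c(0,a,b)=0$ means that $a+b\ge0$ and $ab=c$. Since $c\ge0$, this gives (a). Part (b) follows from $|\phi_c(\mu,a,b)-\phi_c(0,a,b)|\le\mu$ and the positivity of the radicand when $\mu>0$.

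For (c), put $\xi=x-x'$, $\zeta=y-y'$ and $\psi=\Phi_\mu(z)-\Phi_\mu(z')$. The function $t\mapsto\sqrt{t^2+4c+4\mu^2}$ is nonexpansive, so
$$
\|\xi+\zeta-2\psi\|\le\|\xi-\zeta\|. \tag{3}
$$
Equivalently, $\langle\xi-\psi,\zeta-\psi\rangle\le0$. Hence
$$
\langle z-z',H_\mu(z)-H_\mu(z')\rangle=\langle\xi,f(x)-f(x')\rangle-\langle\xi,\zeta\rangle+\langle\psi,\xi+\zeta\rangle\ge\|\psi\|^2 .\qquad\square
$$

The iterations are grouped into stages $s=1,2,\dots$. Each stage has a proximal center $a^s\in\mathbb R^N$, which we call its anchor.

**Algorithm 1** (A smoothing-type algorithm)

Choose $\delta,\sigma\in(0,1)$, $\rho>0$, $z^0\in\mathbb R^N$, and $\beta>0$ with $\|H(z^0)\|\le\beta\rho$. Write
$$
\varepsilon_s=2^{-s}\beta,\qquad \eta_s=2^{-s}\rho,\qquad \mu_s=\frac{\varepsilon_s\eta_s}{2\sqrt N},\qquad G_s(z)=H_{\mu_s}(z)+\varepsilon_s(z-a^s).
$$
Start with $a^1=z^0$, $s=1$, $k=0$ and $\bar\lambda=1$.

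**Step 1** Solve $G_s(z^k)+G_s'(z^k)\Delta z^k=0$.

**Step 2** Try $\lambda=\bar\lambda,\bar\lambda\delta,\bar\lambda\delta^2,\dots$ in turn, and let $\lambda_k$ be the first value for which
$$
\|G_s(z^k+\lambda\Delta z^k)\|\le(1-\sigma\lambda)\|G_s(z^k)\|. \tag{4}
$$
Put $z^{k+1}=z^k+\lambda_k\Delta z^k$ and $\bar\lambda=\min\{1,\lambda_k/\delta\}$.

**Step 3** If $\|G_s(z^{k+1})\|\le\varepsilon_s\eta_s/2$, end the stage: put $p^s=z^{k+1}$, choose $a^{s+1}$, increase $s$ by one, and reset $\bar\lambda=1$.

**Step 4** Increase $k$ by one and return to Step 1.

We omit a stopping test and study the infinite sequence. One of two rules for the anchors is used throughout the run. The first needs no computation.

**Rule A.** Take $a^{s+1}=p^s$.

The second uses the following theorem of Bubeck, Klartag, Lee, Li and Sellke [17]. *For $N\ge2$ there is a deterministic online selection method with the following property. If convex bodies $B_1\supseteq B_2\supseteq\cdots$ inside a ball of radius $R$ in $\mathbb R^N$ are presented one at a time, it selects a point of each. The path from the center of the ball through the selected points has length at most $\Gamma_NR$, where $\Gamma_N=O(\sqrt{N\log N})$.* The simpler method of selecting the Steiner point of each body has the same property with $\Gamma_N=N$ [17].

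**Rule B.** Form the polyhedron
$$
P_s=\big\{z:\ \langle H(p^j),z-p^j\rangle\le\eta_j\|H(p^j)\|,\ \ j=1,\dots,s\big\}.
$$
Let $R_s$ be the smallest of $\rho,2\rho,4\rho,\dots$ that exceeds $\operatorname{dist}(z^0,P_s)$. Present the set $\{z\in P_s:\|z-z^0\|\le R_s\}$ to the selection method, and let $a^{s+1}$ be the selected point. Restart the selection method whenever $R_s$ changes.

Rule B adds a convex-geometric computation at the end of each stage, but no evaluation of $f$. It is well defined when $S\ne\emptyset$. Indeed, by Lemma 1, $P_s$ contains the ball of radius $\eta_s$ around each solution, so the sets presented are convex bodies.

Let $\ell$ be the length of the polygonal path that starts at $z^0$ and visits, in order, all trial points $z^k+\lambda\Delta z^k$ of Step 2. Its vertices include every iterate and every point at which $f$ or $f'$ is evaluated. In particular, $\sum_k\|z^{k+1}-z^k\|\le\ell$. We put
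$$
p^0=z^0,\qquad v^s=H(p^s),\qquad r_s=\frac{\|v^s\|}{\varepsilon_s},\qquad c_0=2+\frac2{\delta\sigma}.
$$

**Lemma 2** *Let $f$ be continuously differentiable and monotone. For any choice of anchors:*

(a) *Steps 1 and 2 are well defined, and every stage is finite;*

(b) *$\|v^s/\varepsilon_s+p^s-a^s\|\le\eta_s$ for all $s\ge1$;*

(c) *$\displaystyle \ell\le c_0\Big(3\rho+\sum_{s\ge1}\big(2r_s+\|p^s-a^{s+1}\|\big)\Big)$.*

**Proof.** (a) By Lemma 1, $G_s$ is continuously differentiable and strongly monotone with modulus $\varepsilon_s$. Thus $G_s'$ is nonsingular, $\|G_s\|$ has compact level sets, and
$$
\|\Delta z^k\|\le\|G_s(z^k)\|/\varepsilon_s. \tag{5}
$$
Stage $s$ starts at $p^{s-1}$ and stays in the corresponding level set. Since $G_s'$ is uniformly continuous on bounded sets, there is $\lambda^*\in(0,1]$ such that, throughout the stage,
$$
\|G_s'(z^k+t\Delta z^k)-G_s'(z^k)\|\le(1-\sigma)\varepsilon_s\qquad(0\le t\le\lambda^*).
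$$
Integrating and using (5), we see that (4) holds for every $\lambda\le\lambda^*$. By induction, $\lambda_k\ge\delta\lambda^*$ throughout the stage. So $\|G_s(z^k)\|$ decreases geometrically until the test in Step 3 is met.

(b) This follows from that test and Lemma 1(b).

(c) Let $\bar\lambda_k$ be the first trial value in iteration $k$. In this iteration the path goes from $z^k$ to $z^k+\bar\lambda_k\Delta z^k$, and then back along the same segment as far as $z^{k+1}$. By (5), this part has length at most $2\bar\lambda_k\|G_s(z^k)\|/\varepsilon_s$. Unless $k$ is the first iteration of its stage, (4) gives
$$
\bar\lambda_k\|G_s(z^k)\|\le\frac{\lambda_{k-1}}{\delta}\|G_s(z^{k-1})\|\le\frac{\|G_s(z^{k-1})\|-\|G_s(z^k)\|}{\delta\sigma}.
$$
Summing, we find that the length in stage $s$ is at most
$$
c_0\frac{\|G_s(p^{s-1})\|}{\varepsilon_s}\le c_0\Big(2r_{s-1}+\frac{\eta_s}2+\|p^{s-1}-a^s\|\Big).
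$$
Now sum over $s$, using $r_0\le\rho$, $p^0=a^1$ and $\sum_{s\ge1}\eta_s=\rho$. $\square$

## 3. Global Convergence

Put
$$
K_N=(9\sqrt N)^{N+3},\qquad M_N=2\lceil\log_2(16K_N)\rceil .
$$

**Theorem 1** *Let $f$ be continuously differentiable and monotone, and let (1) be solvable. With either rule, the iterates of Algorithm 1 have finite length and converge to a solution of (1). More precisely:*

(a) *with Rule A, $\ \ell\le31c_0K_NM_N\,(D+\rho)$;*

(b) *with Rule B, $\ \ell\le c_0(16\Gamma_N+26)(D+\rho)$.*

Part (a) needs two lemmas. A sequence is *self-contracted* if no step increases the distance to any later point. The first lemma is a version, with additive errors, of the length bound for such sequences. Its proof adapts the width argument of Manselli and Pucci [14] and Daniilidis et al. [15]. A version without an explicit constant can also be deduced from the theorem of Stepanov and Teplitskaya [19] for normed spaces, by treating the accumulated error as an extra coordinate.

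**Lemma 3** *Let $q^0,\dots,q^T\in\mathbb R^N$ and $\omega_1,\dots,\omega_T\ge0$ satisfy*
$$
\|q^j-q^m\|\le\|q^{j-1}-q^m\|+\omega_j\qquad(1\le j\le m\le T). \tag{6}
$$
*Then*
$$
\sum_{j=1}^T\|q^j-q^{j-1}\|\le K_N\Big(\|q^0-q^T\|+\sum_{j=1}^T\omega_j\Big).
$$

**Proof.** Let $\gamma=1/(4\sqrt N)$. By the usual volume argument, the unit sphere has a $\gamma$-net $\Theta$ with $|\Theta|\le(1+2/\gamma)^N\le(9\sqrt N)^N$.

First, we associate a direction in $\Theta$ with each step. Fix $j$. For $m\ge j$ put $d^m=q^m-q^{j-1}$ and $g_m=\omega_j+\dots+\omega_m$. Repeated use of (6) gives
$$
\|d^l-d^m\|\le\|d^m\|+g_l\qquad(j\le l\le m). \tag{7}
$$
Taking $l=j$, we obtain
$$
\|d^j\|\le2(\|d^m\|+g_m). \tag{8}
$$

Call $m$ *far* if $\|d^m\|>2Ng_m$. If $l<m$ are far, then squaring (7) and using $g_l\le\|d^l\|$ yields
$$
\langle d^l,d^m\rangle\ge-g_l\|d^m\|\ge-\frac{\|d^l\|\,\|d^m\|}{2N}.
$$
Suppose that far indices exist. Let $u$ be the point of least norm in the convex hull of the vectors $d^m/\|d^m\|$ with $m$ far. By Carathéodory's theorem, $u$ is a convex combination of at most $N+1$ of them. Its coefficients $t_i$ satisfy $\sum t_i^2\ge1/(N+1)$, so
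$$
\|u\|^2\ge\sum t_i^2-\frac{1-\sum t_i^2}{2N}\ge\frac1{2(N+1)}\ge4\gamma^2 .
$$
The minimality of $u$ gives $\langle u,d^m\rangle\ge\|u\|^2\|d^m\|$ for every far $m$. Choose $\theta_j\in\Theta$ within distance $\gamma$ of $u/\|u\|$. Then $\langle\theta_j,d^m\rangle\ge\gamma\|d^m\|$ for every far $m$. If there is no far index, choose any $\theta_j\in\Theta$.

When $m$ is not far, $\langle\theta_j,d^m\rangle+4Ng_m\ge\|d^m\|$. Therefore, by (8), every $m\ge j$ satisfies
$$
\langle\theta_j,d^m\rangle+(4N+1)g_m\ge\gamma(\|d^m\|+g_m)\ge\frac\gamma2\|q^j-q^{j-1}\|. \tag{9}
$$

Second, we sum these inequalities. Let $h_m=\omega_1+\dots+\omega_m$, with $h_0=0$, and define
$$
W_j(\theta)=\min_{j\le m\le T}\big(\langle\theta,q^m\rangle+(4N+1)h_m\big).
$$
For each $\theta$ this is nondecreasing in $j$, and (9) gives
$$
W_j(\theta_j)-W_{j-1}(\theta_j)\ge\frac\gamma2\|q^j-q^{j-1}\|.
$$
By (6), $\|q^m-q^T\|\le\|q^0-q^T\|+h_T$ for all $m$. Hence
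$$
W_T(\theta)-W_0(\theta)\le\|q^0-q^T\|+(4N+2)h_T .
$$
Summing over $\Theta$, we conclude that
$$
\sum_{j=1}^T\|q^j-q^{j-1}\|\le8\sqrt N\,(9\sqrt N)^N\big(\|q^0-q^T\|+(4N+2)h_T\big).
$$
Since $8\sqrt N(4N+2)\le(9\sqrt N)^3$, the lemma follows. $\square$

Proximal sequences of convex functions are self-contracted [15], but those of monotone operators can spiral. When the regularization decreases geometrically, however, each point is nearly a zero on the scale of much earlier steps. The resulting errors in (6) are a small fraction of the length itself and can be absorbed.

**Lemma 4** *Let $F$ be a monotone, possibly set-valued, operator on $\mathbb R^N$ with $0\in F(z^*)$. Let $\tau\in(0,1)$ and $p^0\in\mathbb R^N$, and suppose that for $s\ge1$*
$$
0<\varepsilon_{s+1}\le\tau\varepsilon_s,\qquad v^s\in F(p^s),\qquad \|v^s/\varepsilon_s+p^s-p^{s-1}\|\le\eta_s,
$$
*where $E=\sum_{s\ge1}\eta_s<\infty$. Put $r_s=\|v^s\|/\varepsilon_s$. If $M$ is a positive integer with $8K_NM\tau^M\le1-\tau$, then*
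$$
\sum_{s\ge1}r_s\le14K_NM\big(\|p^0-z^*\|+E\big).
$$
*In particular, $\sum_{s\ge1}\|p^s-p^{s-1}\|<\infty$.*

**Proof.** Write $K=K_N$ and $d=\|p^0-z^*\|$. For any $p$ and $v\in F(p)$, monotonicity gives
$$
\|p^j-p\|^2+\frac{\|v^j-v\|^2}{\varepsilon_j^2}\le\Big\|p^j-p+\frac{v^j-v}{\varepsilon_j}\Big\|^2\le\Big(\|p^{j-1}-p\|+\eta_j+\frac{\|v\|}{\varepsilon_j}\Big)^2. \tag{10}
$$
Taking $(p,v)=(z^*,0)$ and using induction, we get
$$
\max\{\|p^j-z^*\|,\ r_j\}\le d+\eta_1+\dots+\eta_j\le d+E. \tag{11}
$$

First, we bound the length of a subsequence. Fix $T\ge1$ and put
$$
\Sigma=\sum_{s=1}^{TM}r_s,\qquad \nu_j=\eta_j+\sum_{m=j+M}^{TM}\tau^{m-j}r_m\quad(1\le j\le TM).
$$
For $m\ge j$ we have $\|v^m\|/\varepsilon_j\le\tau^{m-j}r_m$. Thus (10), with $(p,v)=(p^m,v^m)$, shows that whenever $j+M\le m\le TM$,
$$
\|p^j-p^m\|\le\|p^{j-1}-p^m\|+\nu_j,\qquad r_j\le\|p^{j-1}-p^m\|+2\nu_j. \tag{12}
$$
Let $I_i=\{(i-1)M+1,\dots,iM\}$, $q^i=p^{iM}$ and $\omega_i=\sum_{j\in I_i}\nu_j$. For $i<l\le T$, summing the first inequality of (12) over $j\in I_i$, with $m=lM$, gives
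$$
\|q^i-q^l\|\le\|q^{i-1}-q^l\|+\omega_i .
$$
This is trivial for $l=i$. Lemma 3 and (11) therefore yield
$$
\sum_{i=1}^T\|q^i-q^{i-1}\|\le K(2d+E+\Omega),\qquad\text{where}\quad \Omega=\sum_{i=1}^T\omega_i\le E+\frac{\tau^M}{1-\tau}\Sigma. \tag{13}
$$

Second, we recover the omitted steps. For $j\in I_i$ with $i<T$, the two inequalities of (12), with $m=(i+1)M$, give
$$
r_j\le\|q^{i-1}-q^{i+1}\|+2\omega_i .
$$
For $j\in I_T$ we use (11). Together with (13), this gives
$$
\begin{aligned}
\Sigma&\le M\big(2K(2d+E+\Omega)+2\Omega+d+E\big)\\
&\le7KM(d+E)+\frac{4KM\tau^M}{1-\tau}\,\Sigma\ \le\ 7KM(d+E)+\frac\Sigma2 .
\end{aligned}
$$
Since $\Sigma$ is a finite sum, $\Sigma\le14KM(d+E)$. Now let $T\to\infty$. The last assertion follows from $\|p^s-p^{s-1}\|\le r_s+\eta_s$. $\square$

**Proof of Theorem 1.** First, consider Rule A. Then $a^s=p^{s-1}$. By Lemmas 1 and 2(b), Lemma 4 applies with $F=H$, $\tau=1/2$, $E=\rho$, and $z^*$ a solution nearest to $z^0$. We may take $M=M_N$, because $2^{M_N/2}\ge16K_N$ and $2^{M_N/2}\ge M_N$. Lemma 2(c) gives
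$$
\ell\le c_0\big(3\rho+28K_NM_N(D+\rho)\big),
$$
which proves (a).

Second, consider Rule B, and put $\alpha_s=\|a^{s+1}-a^s\|$. The radii $R_s$ are nondecreasing. Since $S\subseteq P_s$, they are at most $\max\{\rho,2D\}$. For each radius $R$ that occurs, the path from $z^0$ through the corresponding anchors has length at most $\Gamma_NR$, and a return to $z^0$ costs at most $R$. Summing over the distinct radii, we get
$$
\sum_{s\ge1}\alpha_s\le2(\Gamma_N+1)\max\{\rho,2D\}. \tag{14}
$$
If $v^s\ne0$, let $u=v^s/\|v^s\|$. Lemma 2(b) and $a^{s+1}\in P_s$ give
$$
\langle u,a^s-p^s\rangle\ge r_s-\eta_s,\qquad \langle u,a^{s+1}-p^s\rangle\le\eta_s .
$$
Hence $r_s\le\alpha_s+2\eta_s$, and this also holds when $v^s=0$. Lemma 2(b) further gives $\|p^s-a^{s+1}\|\le r_s+\eta_s+\alpha_s$. By Lemma 2(c),
$$
\ell\le c_0\Big(3\rho+\sum_{s\ge1}(4\alpha_s+7\eta_s)\Big)=c_0\Big(10\rho+4\sum_{s\ge1}\alpha_s\Big).
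$$
Together with (14), this proves (b).

Third, in both cases $\{z^k\}$ has finite length, so it converges to some $\bar z$. Its subsequence $\{p^s\}$ satisfies $\|H(p^s)\|=\varepsilon_sr_s\to0$. Thus $\bar z\in S$ by Lemma 1(a). $\square$

Solvability is also necessary for finite length under Rule A. If the iterates are bounded, then Lemma 2(b) gives $H(p^s)\to0$, so a solution exists.

The structure of (1) entered only through Lemma 1, which allows an extension to the setting of [1,3]. Let $V$ be an $n$-dimensional Euclidean Jordan algebra with the trace inner product, unit $e$, and the order $\succeq$ of its symmetric cone. For $w\succeq0$, consider
$$
x\succeq0,\quad y\succeq0,\quad y=f(x),\quad x\circ y=w. \tag{15}
$$

**Theorem 2** *Let $f:V\to V$ be continuously differentiable and monotone, and let (15) be solvable. Then the conclusions of Theorem 1 hold for (15) when Algorithm 1 uses*
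$$
\Phi_\mu(z)=\tfrac12\Big(x+y-\sqrt{(x-y)^2+4w+4\mu^2e}\Big).
$$

**Proof.** It suffices to verify Lemma 1. The square root is order preserving on the cone [20, Proposition 8]. So $\Phi_0(z)=0$ implies $x+y\succeq|x-y|$, and hence $x,y\succeq0$. Squaring gives $x\circ y=w$. The converse follows from $(x+y)^2=(x-y)^2+4x\circ y$. This proves (a). Part (b) follows from the spectral decomposition of $(x-y)^2+4w$, since the rank is at most $n$ and the square root is smooth in the interior of the cone.

For (c) we need (3), that is, nonexpansiveness of $h\mapsto c=\sqrt{h^2+v}$ for $v\succeq0$. By continuity we may assume $v\succ0$. The derivative is then $L_c^{-1}L_h$, where $L_u$ denotes multiplication by $u$.

Let $Q_u=2L_u^2-L_{u^2}$. We use the following standard facts [21]: $L_u$ is self-adjoint, and is positive definite for $u\succ0$; the eigenvalues of $Q_u$ are products of two eigenvalues of $u$; $Q_u$ preserves the cone; and $Q_{Q_au}=Q_aQ_uQ_a$.

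Since $-c\preceq h\preceq c$, the element $u=Q_{c^{-1/2}}h$ has its eigenvalues in $[-1,1]$. Thus $I-Q_u$ is positive semidefinite, and so is
$$
Q_c-Q_h=Q_{c^{1/2}}(I-Q_u)Q_{c^{1/2}} .
$$
It follows that $2(L_c^2-L_h^2)=Q_c-Q_h+L_v$ is positive semidefinite. Therefore $\|L_c^{-1}L_h\|=\|L_hL_c^{-1}\|\le1$. $\square$

## 4. Examples

This section gives two worst-case constructions. The first shows that Theorem 1(b) is nearly optimal. It is a smooth form of the hypercube example for convex body chasing [22], combined with a resisting oracle argument [23].

A *deterministic local method* generates evaluation points $x^0,x^1,\dots$, where $x^{k+1}$ depends on $f$ only through its germs at $x^0,\dots,x^k$. It may thus use derivatives of every order and unlimited computation. Algorithm 1 is such a method when all its trial points are listed.

**Theorem 3** *Let $w=0$, $x^0=(2,\dots,2)$ and $z^0=(x^0,0)$. Consider a deterministic local method whose evaluation points accumulate at the $x$-part of a solution whenever $f$ is $C^\infty$ and monotone and (1) is solvable. Then there is such an $f$ for which $D\ge\sqrt n$ and*
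$$
\sum_k\|x^{k+1}-x^k\|\ge\tfrac25\sqrt n\,D .
$$

**Proof.** By mollification, choose a $C^\infty$ convex function $\vartheta$ with $\vartheta(u)=\max\{u,0\}$ for $|u|\ge1/4$. The function $m(a,b)=b+\vartheta(a-b)$ is convex and nondecreasing in each argument, and
$$
\max\{a,b\}\le m(a,b)\le\max\{a,b\}+\tfrac14 .
$$
Write $t=x-x^0$ and $\kappa=1/(4n+8)$. For $\chi\in\{-1,1\}^n$, define
$$
g_{n+1}=0,\qquad g_i=m(1-\chi_it_i,\ \kappa g_{i+1})\quad(i=n,\dots,1),\qquad f=\nabla g_1 .
$$
Each $g_i$ is smooth, convex and nonnegative, so $f$ is monotone.

All the $g_i$ vanish at $t=\frac54\chi$, where $x\ge0$. Hence the solutions of (1) are the pairs $(x,0)$ with $x\ge0$ and $g_1(x)=0$. Each of them satisfies $\chi_it_i\ge1$ for all $i$. In particular, $\sqrt n\le D\le\frac54\sqrt n$.

On the cube $\|t\|_\infty<n$, backward induction gives $g_i\le n+2$, so that $\kappa g_{i+1}\le1/4$. Consequently $g_i=1-\chi_it_i$ on the open set
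$$
U_i=\{x:\ \|t\|_\infty<n,\ \chi_it_i<1/2\}.
$$
On $U_i$, the function $f$ is therefore independent of $\chi_{i+1},\dots,\chi_n$.

We choose the signs successively, starting with $k_0=0$. Suppose that $\chi_1,\dots,\chi_{i-1}$ determine the run up to the choice of a point $x^{k_{i-1}}$ in the cube. Choose $\chi_i$ so that $\chi_it_i^{k_{i-1}}\le0$. Then $x^{k_{i-1}}\in U_i$.

The runs for all choices of the remaining signs coincide up to and including the choice of the first later point $x^{k_i}\notin U_i$. Such a point exists, because the run accumulates at a solution. If it lies outside the cube, the path already has length at least $n$, and we fix the remaining signs arbitrarily. Otherwise $\|x^{k_i}-x^{k_{i-1}}\|\ge1/2$, and we continue.

In either case the total length is at least $n/2\ge\frac25\sqrt n\,D$. $\square$

The second construction shows why Lemma 4 needs geometrically decreasing parameters. Let $J$ be the rotation of $\mathbb R^2$ through a right angle, and let $F=\omega J$ with $\omega>0$. This operator is monotone, and its only zero is the origin. With $c_s=1/\varepsilon_s$, the exact proximal sequence from $p^0\ne0$ satisfies
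$$
\|p^s\|^2=\frac{\|p^{s-1}\|^2}{1+\omega^2c_s^2},\qquad \|p^s-p^{s-1}\|=\omega c_s\|p^s\|.
$$
For $\omega=1$ and $c_s=s^{-1/2}$, the sequence converges to the origin, but its length is $\|p^0\|\sum_s(s(s+1))^{-1/2}=\infty$.

Now let $\{c_s\}$ be any nondecreasing positive sequence, and put $\Lambda_T=c_1+\dots+c_T$. Choose $\omega=(c_1^2+\dots+c_T^2)^{-1/2}$. Then $\|p^s\|\ge\|p^0\|/2$ for $s\le T$, so the first $T$ steps have length at least
$$
\tfrac12\,\omega\Lambda_T\|p^0\|\ge\tfrac12\sqrt{\Lambda_T/c_T}\,\|p^0\|.
$$
A length bound $C\|p^0\|$ valid for all $\omega$ therefore forces $\Lambda_T\le4C^2(\Lambda_T-\Lambda_{T-1})$ for all $T$. This implies that $\Lambda_T$, and hence $c_T$, grows at least geometrically.

## 5. Conclusions

For a continuously differentiable monotone weighted complementarity problem, solvability alone is enough for a smoothing-type algorithm to converge along a path of finite length. The length is bounded in terms of the initial distance to the solution set, the dimension and the algorithmic parameters. With Rule B, the dependence on the dimension is optimal among deterministic local methods up to a factor $O(\sqrt{\log 2n})$.

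These results concern the modified algorithm rather than the original iteration of [5], and they bound distance travelled rather than the number of iterations. We do not know whether an anchor rule as cheap as Rule A can achieve a constant polynomial in $n$.
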